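# Local Search by Short Edits and Splits Approaches the Distortion–Rate Function of Bounded, Rapidly Mixing Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a $k$-dimensional vector quantizer that is improved one codeword at a time until no small change helps. How far can its mean squared error be from Shannon's distortion–rate function $D(R)$? We answer this for bounded stationary sources whose $\beta$-mixing coefficients satisfy $\sum_g\beta(g)\log(g+1)<\infty$. At positive, bounded rates and for every $\epsilon>0$, there is an integer $\ell$, independent of $k$, with the following property. If no single codeword can be improved by overwriting $\ell$ of its coordinates, and $k$ is large, then the quantizer is within $\epsilon$ of the distortion–rate curve at its own output entropy. If it also does not pay to discard one codeword and split another, then the quantizer is within $\epsilon$ of $D(R)$ at its fixed rate $R$. Almost surely, the same is eventually true when improvements are judged on a single training sequence of length $n$, with $k=\lfloor(1-\delta)R^{-1}\log n\rfloor$, from any initial codebook. Some restriction on the dependence is necessary. For every sequence $\ell_k=o(k)$ there is a stationary ergodic source for which edits of $\ell_k$ coordinates do not suffice.

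## 1 Introduction

The theory of empirical quantizer design is mostly concerned with the codebook that minimizes the training distortion. Design algorithms do not find this codebook. They start from some other one, improve it by small changes, and stop at a local optimum. The question of practical interest is therefore whether a *locally* optimal quantizer, trained on dependent data, has the performance promised by the source coding theorem.

For the global minimizer the picture is well understood. Linder, Lugosi and Zeger [10] showed that a memoryless training sequence of length $n$ supports dimension $k=(1-\delta)R^{-1}\log n$, and Merhav and Ziv [12] gave a matching converse. Zeevi [18] obtained the direct result for bounded, exponentially $\beta$-mixing sources, at rates below a threshold set by the mixing exponent. He notes that in practice the minimization is carried out by the Lloyd, or LBG, algorithm [9], but his theorems require the exact minimum.

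Less is known about local optima. Gray and Karnin [7] showed that there can be several, and Qian *et al.* [13] described the bad ones for well separated mixtures. Sabin and Gray [14] related the empirical Lloyd iteration to the fixed points of the true source, without comparing those points to the optimum.

Stronger guarantees hold if codewords may be replaced by *arbitrary* points. Such swaps give a constant factor approximation [8], a nearly optimal solution in fixed dimension [5], and better factors when extra codewords are allowed [11]. These arguments insert the codewords of an optimal quantizer, which need not lie near any current codeword. Natural type selection [17], [4] approaches the rate–distortion bound by adapting the distribution from which whole random codebooks are drawn.

In this paper we allow only short moves. An *edit* overwrites at most $\ell$ coordinates of one codeword. A *split* moves one codeword next to another, as in the heuristics of [9] and [6]. For bounded sources obeying condition (1) below, we show that an edit length independent of $k$ excludes all local optima that are more than $\epsilon$ above the Shannon bound. With edits alone the bound is taken at the output entropy, and with splits it is taken at the fixed rate. The source need not be Gaussian, log-concave or Markov, and need not have a density. The result carries over to one dependent training sequence, at the dimension used in [10] and [18] and at every positive rate.

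The memory of the source enters in a new way. In [18] it limits how much can be learned from the data. Here it also decides whether bad local optima exist, and our conclusion fails for general ergodic sources even when the source is known.

Section 2 gives the definitions and Section 3 the main results. Section 4 contains the proofs, and Section 5 some concluding remarks.

## 2 Definitions and Notation

Let $\{Z_i\}_{i\ge1}$ be a bounded stationary source with law $P$, rescaled so that $Z_i\in[0,1]$. Write $\mathbf X=(Z_1,\dots,Z_k)$. Logarithms are to base 2, and $h$ is the binary entropy function.

**Definition 1** *The mixing coefficient $\beta(g)$ is the supremum over $j$ of the total variation distance between the law of $(Z_1^j,Z_{j+g}^\infty)$ and the product of its two marginals. We say that the source is rapidly mixing if*

$$\sum_{g\ge1}\beta(g)\log(g+1)<\infty. \tag{1}$$

This includes the exponentially mixing class of [18], and all sources with $\beta(g)=O(g^{-a})$ for some $a>1$. We use Berbee's coupling [2] in its usual iterated form. Blocks of the source separated by gaps of length at least $g$ can be coupled with independent blocks having the same marginals, so that each block differs from its copy with probability at most $\beta(g)$.

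A *codebook* is a list $\mathcal C=(\mathbf y_1,\dots,\mathbf y_N)$ of points of $[0,1]^k$. Put

$$d(\mathbf x,\mathcal C)=\min_j\|\mathbf x-\mathbf y_j\|^2,\qquad \Delta(\mathcal C)=\mathbb E\,d(\mathbf X,\mathcal C).$$

Let $I=I(\mathbf X)$ be the smallest minimizing index, and let $p_j=P(I=j)$. The *output entropy* $H(\mathcal C)$ is the entropy of $I$. For a set $W$ of coordinates, $\|\cdot\|_W$ is the Euclidean norm restricted to $W$.

Let $D_k(R)$ be the least value of $\Delta(\mathcal C)/k$ over codebooks with $N\le2^{kR}$. For a bounded stationary ergodic source, the source coding theorem [3] gives $D_k(R)\ge D(R)$ and $D_k(R)\to D(R)$. The function $D$ is nonincreasing and convex, hence continuous on $(0,\infty)$. Every codebook also satisfies $\Delta(\mathcal C)/k\ge D(H(\mathcal C)/k)$.

**Definition 2** *An $\ell$-edit of a vector is obtained by overwriting at most $\ell$ of its coordinates with values from $G_k=\{1/k,2/k,\dots,1\}$. A codebook is*

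- *$\ell$-stable if replacing one codeword by an $\ell$-edit of itself never lowers $\Delta$ by more than $1/N$;*
- *split-stable if replacing one codeword by a $1$-edit of any codeword never lowers $\Delta$ by more than $1/N$.*

A training sequence $Z_1^n$ is cut into $m=\lfloor n/k\rfloor$ consecutive blocks $\mathbf X_1,\dots,\mathbf X_m$. A codebook is stable *on the training sequence* if Definition 2 holds with $\Delta$ replaced by $\Delta_n(\mathcal C)=m^{-1}\sum_i d(\mathbf X_i,\mathcal C)$.

**Remark 1** An $\ell$-edit moves one codeword a distance at most $\sqrt\ell$. When $D(R)>0$, a typical source vector is at distance of order $\sqrt k$ from the codebook. The grid and the tolerance $1/N$ only weaken the hypothesis. In particular, a codebook that minimizes $\Delta$ over displacements of one codeword by at most $\sqrt\ell$ is $\ell$-stable.

**Remark 2** An edit is judged after the source vectors have been reassigned to their nearest codewords. Stability is therefore not implied by the centroid condition, and we make no claim about the unmodified Lloyd algorithm.

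## 3 Main Results

The first theorem concerns a known source.

**Theorem 1** *Let the source be bounded, stationary and rapidly mixing. Fix $0<R\le R_1$ and $\epsilon>0$. There are integers $\ell$ and $k_0$, depending only on the source and these parameters, such that the following holds for all $k\ge k_0$. An $\ell$-stable codebook satisfies*

$$\frac1k\Delta(\mathcal C)\le D(R)+\epsilon$$

*in each of these two cases:*

*(a) $H(\mathcal C)\ge kR$ and $N\le2^{kR_1}$;*

*(b) $N\ge\lfloor2^{kR}\rfloor$ and $\mathcal C$ is split-stable.*

By part (a), a stable codebook followed by entropy coding operates close to the Shannon curve. Its only possible defect as a fixed rate code is uneven use of its codewords, and part (b) shows that splitting removes this defect.

The idea of the proof is to hide $L$ coordinates of the source vector. If the cells have probability about $2^{-kR}$, then about $2^{LR}$ codewords fit the remaining coordinates as well as the nearest codeword does. This is where mixing is used.

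If the distortion exceeds $D(R)$, some short code with far fewer than $2^{LR}$ words fits the hidden coordinates better than the quantizer does. Writing the appropriate word into any of the competing codewords produces a new nearest neighbor. On average, such an edit then captures a set exponentially (in $L$) more probable than a typical cell. It costs at most $L$ on the cell of the edited codeword, so some edit is profitable.

The second theorem needs stability only on the training data.

**Theorem 2** *Let the source be as in Theorem 1. Fix $R>0$, $R'\in(0,R]$, $\delta\in(0,1)$ and $\epsilon>0$. Put*

$$k=k_n=\left\lfloor\frac{1-\delta}{R}\log n\right\rfloor,\qquad N=\lfloor2^{kR}\rfloor .$$

*There is an integer $\ell$ such that, almost surely, the following holds for all large $n$ and every codebook of size $N$ that is $\ell$-stable on the training sequence.*

*(a) If $H(\mathcal C)\ge kR'$, then $\Delta(\mathcal C)/k\le D(R')+\epsilon$.*

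*(b) If $\mathcal C$ is also split-stable on the training sequence, then $\Delta(\mathcal C)/k\le D(R)+\epsilon$.*

Since the statement covers all stable codebooks at once, neither the initialization nor the order of the moves matters.

**Corollary 1** *In the setting of Theorem 2, let $\ell_n\to\infty$ arbitrarily slowly. Start from any codebook of size $N$, and perform $\ell_n$-edits and splits, each lowering $\Delta_n$ by more than $1/N$, for as long as possible. The search stops after at most $kN$ moves, and its output $\mathcal C_n$ satisfies*

$$\frac1{k_n}\Delta(\mathcal C_n)\to D(R),\qquad \frac1{k_n}\Delta(\mathcal C_n)-D_{k_n}(R)\to0\qquad a.s.$$

Indeed, $0\le\Delta_n\le k$ bounds the number of moves, and the limits follow from Theorem 2(b) and $\Delta(\mathcal C_n)/k\ge D_k(R)\ge D(R)$. The second limit says that the distortion redundancy of [18] vanishes for every output of the search.

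The last theorem shows that $\ell_n\to\infty$ cannot be replaced by a constant, and that mixing cannot be replaced by ergodicity.

**Theorem 3** *(a) For every $\ell\ge1$ there are a memoryless source and a constant $c>0$ such that, for every $k$, some $\ell$-stable and split-stable codebook has $H(\mathcal C)=\log N=k$ and $\Delta(\mathcal C)/k\ge D(1)+c$.*

*(b) For every sequence $1\le\ell_k=o(k)$ there is a stationary ergodic binary source with the following property. For infinitely many $k$, some $\ell_k$-stable and split-stable codebook has $N\le2^k$, $H(\mathcal C)\ge0.41k$ and $\Delta(\mathcal C)/k=1/8$, although $D(0.41)\le6/49<1/8$.*

## 4 Proofs

### 4.1 Consequences of stability

For a coordinate set $W$ and $\mathbf w\in G_k^W$, let $\mathbf y^{W,\mathbf w}$ be $\mathbf y$ with $\mathbf w$ written on $W$. Let

$$U_{W,\mathbf w}(\mathbf x)=\#\{j:\ \|\mathbf x-\mathbf y_j^{W,\mathbf w}\|^2\le d(\mathbf x,\mathcal C)-2\}.$$

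For a nonempty index set $S$ and a coordinate $t$, let $S^t$ consist of the $k|S|$ edits, in coordinate $t$, of the codewords indexed by $S$. Stability will be used only through the following two inequalities, with a small $\zeta\ge0$:

$$P\{U_{W,\mathbf w}(\mathbf X)\ge\nu\}\le\frac{|W|+1}{\nu}+\zeta\quad\text{for all }|W|\le\ell,\ \mathbf w,\text{ and integers }\nu\ge1, \tag{2}$$

$$\mathbb E\big(d(\mathbf X,\mathcal C)-d(\mathbf X,S^t)\big)_+\le\frac{k(k+1)|S|}{N}+\zeta\quad\text{for all }S,\ t. \tag{3}$$

**Lemma 1** *Let $\mathbf X$ have any law on $[0,1]^k$. Then $\ell$-stability implies (2) with $\zeta=0$, even if the margin $2$ in the definition of $U$ is replaced by $1$. Split-stability implies (3) with $\zeta=0$.*

*Proof.* For $\mathbf y'\in[0,1]^k$ put $\gamma(\mathbf x,\mathbf y')=(d(\mathbf x,\mathcal C)-\|\mathbf x-\mathbf y'\|^2)_+$. Let $\mathcal C'$ be $\mathcal C$ with $\mathbf y_j$ replaced by $\mathbf y'$. Then

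$$d(\mathbf x,\mathcal C')\le d(\mathbf x,\mathcal C)-\gamma(\mathbf x,\mathbf y')+c\,\mathbf 1\{I(\mathbf x)=j\},$$

where $c=k$ always works, and $c=|W|$ works if $\mathbf y'=\mathbf y_j^{W,\mathbf w}$.

Thus $\ell$-stability gives $\mathbb E\gamma(\mathbf X,\mathbf y_j^{W,\mathbf w})\le|W|p_j+1/N$. Sum over $j$ and apply Markov's inequality to get (2).

For (3), take $j$ with $p_j\le1/N$. Split-stability gives $\mathbb E\gamma(\mathbf X,\mathbf y')\le(k+1)/N$ for every $1$-edit $\mathbf y'$ of a codeword. Sum over $\mathbf y'\in S^t$. ∎

### 4.2 A list bound

Fix conditional laws $\kappa_t$ of $Z_t$ given $Z_1^{t-1}$. Define $\pi_t(j)=P(I=j\mid Z_1^t)$ by integrating against $\kappa_{t+1},\dots,\kappa_k$. Let $\rho_t(j)=\pi_t(j)/\pi_{t-1}(j)$, with value $0$ when the denominator vanishes. Then $\int\rho_t(j)\,d\kappa_t\le1$ for every past.

Put $\iota_t=\log\rho_t(I)$ and $\iota(W)=\sum_{t\in W}\iota_t$. The $\iota_t$ are almost surely finite, and

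$$\sum_{t=1}^k\iota_t=-\log p_I,\qquad P\{\iota_t\le-a\}=\sum_j\mathbb E\big[\pi_t(j);\ \rho_t(j)\le2^{-a}\big]\le2^{-a}. \tag{4}$$

The next lemma says that coordinates which carry much information about $I$ cannot be hidden without making $I$ hard to guess. It is a list version of the information spectrum converse of Verdú and Han [15]. Its use here is suggested by the relation between extrinsic information and code rate [1].

**Lemma 2** *Let $W$ be the union of intervals $W_1,\dots,W_M$. Extend each interval by the next $g$ coordinates, stopping at $k$, and suppose the extended intervals are disjoint. Let $O$ be the set of coordinates outside them. If $\mathcal L$ is a set of at most $\nu$ indices determined by $\mathbf X_O$, then*

$$P\{I\in\mathcal L,\ \iota(W)\ge a\}\le\nu2^{-a}+2M\beta(g).$$

*Proof.* Generate $\mathbf X_O$ first, and then the intervals and their gaps from left to right. When $V=\mathbf X_{W_i}$ is generated, we know everything to its left, say $A$. We also know some coordinates $F$ that lie more than $g$ places to its right.

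Replace the conditional law of $V$ given $(A,F)$ by its law given $A$. The expected total variation distance between these two kernels is

$$\|P_{AVF}-P_{AF}P_{V|A}\|\le\|P_{AVF}-P_{AV}\times P_F\|+\|P_A\times P_F-P_{AF}\|\le2\beta(g).$$

Make this replacement for every $i$. Coupling step by step shows that the new law is within $2M\beta(g)$ of $P$.

Under the new law, $\prod_{t\in W}\rho_t(j)$ has conditional mean at most $1$ given $\mathbf X_O$, for every $j$. So the probability that it is at least $2^a$ for some $j\in\mathcal L$ is at most $\nu2^{-a}$. ∎

### 4.3 The main estimate

**Proposition 1** *Assume (1), and fix $r>0$ and $\epsilon\in(0,1)$. There are $\ell$, $\zeta>0$ and $k_0$ such that every codebook of dimension $k\ge k_0$ satisfying (2) has*

$$P(A)\le\epsilon,\qquad A=\{p_I\le2^{-kr},\ d(\mathbf X,\mathcal C)\ge k(D(r)+\epsilon)\}.$$

*Proof.* Choose $\eta\in(0,\epsilon/12]$ with $4\eta<r$ and $D(r-4\eta)\le D(r)+\epsilon/4$. None of the constants below depends on $k$ or on $\mathcal C$.

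*Step 1: there are few near ties.* Let

$$T(\mathbf x)=\{j:\|\mathbf x-\mathbf y_j\|^2\le d(\mathbf x,\mathcal C)+1\},\qquad \ell_0=\lceil8/\epsilon\rceil.$$

For large $k$ there is a set of at most $\ell_0^{\ell_0}$ patterns in $G_k^{\ell_0}$ that approximates every point of $[0,1]^{\ell_0}$ within squared distance $1$.

Let $W$ be a uniformly random set of $\ell_0$ coordinates. Fix $\mathbf x$ with $d(\mathbf x,\mathcal C)\ge\epsilon k$, and let $\mathbf w$ be the pattern closest to $\mathbf x_W$. For $j\in T(\mathbf x)$, the variable $\|\mathbf x-\mathbf y_j\|_W^2$ is at most $\ell_0$ and has mean at least $\epsilon\ell_0$. With probability at least $\epsilon/2$ it is therefore at least $\epsilon\ell_0/2\ge4$. In that case

$$\|\mathbf x-\mathbf y_j^{W,\mathbf w}\|^2\le d(\mathbf x,\mathcal C)+1-4+1,$$

so $j$ is counted by $U_{W,\mathbf w}(\mathbf x)$. Hence, with probability at least $\epsilon/4$ over $W$, a fraction at least $\epsilon/4$ of $T(\mathbf x)$ is counted.

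For $\ell\ge\ell_0$, inequality (2) and a union bound over the patterns give

$$\frac\epsilon4\,P\{A,\ |T(\mathbf X)|>\nu_0\}\le\ell_0^{\ell_0}\Big(\frac{4(\ell_0+1)}{\epsilon\nu_0}+\zeta\Big).$$

Fix $\nu_0$ large, and put $E=\{|T(\mathbf X)|\le\nu_0\}$. For all small enough $\zeta$,

$$P(A\setminus E)\le\epsilon/4. \tag{5}$$

*Step 2: the $\iota_t$ are uniformly integrable on $E$.* We apply Lemma 2 with $W=\{t\}$ and an arbitrary gap $g\ge1$. Fix $\mathbf x_O$, and divide the range of the at most $g+1$ hidden coordinates into cubes of side $1/(4g+4)$.

If $\mathbf x$ and $\mathbf x'$ lie in the same cube, their squared distances to any codeword differ by at most $1/2$. Hence $I(\mathbf x)\in T(\mathbf x')$. On a cube that meets $E$, the index $I$ therefore takes at most $\nu_0$ values.

So the values of $I$ that are possible on $E$, given $\mathbf x_O$, form a list of size at most $\nu_0(4g+4)^{g+1}$. This list is a measurable function of $\mathbf x_O$, since all the sets involved are semialgebraic. Lemma 2 gives

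$$P\{E,\ \iota_t\ge a_g\}\le2^{-g}+2\beta(g),\qquad a_g=\log\nu_0+(g+1)\log(4g+4)+g.$$

Consequently

$$\mathbb E\big[(\iota_t-a_{g_0})_+;E\big]\le\sum_{g\ge g_0}(a_{g+1}-a_g)\big(2^{-g}+2\beta(g)\big).$$

Since $a_{g+1}-a_g=O(\log(g+1))$, the right side tends to $0$ as $g_0\to\infty$, by (1). The lower tail is controlled by (4). Let $\iota_t^K$ denote $\iota_t$ clipped to $[-K,K]$. We can thus fix $K$ so that

$$\mathbb E\big[|\iota_t-\iota_t^K|;E\big]\le\eta\epsilon/8\quad\text{for all }t. \tag{6}$$

*Step 3: a profitable family of edits.* We use integers $M$, $g$ and $b$, to be chosen in that order, and put $L=Mb$. By the source coding theorem, for all large $b$ and then all large $k$, there is a code $\mathcal B\subset G_k^b$ with

$$|\mathcal B|\le2^{b(r-4\eta)},\qquad\mathbb E\,d(Z_1^b,\mathcal B)\le b\,(D(r)+\epsilon/2).$$

Independently of $\mathbf X$, choose $M$ cyclic intervals of length $b$ with independent uniform starting points. Let $W$ be their union. Except with probability $O(1/k)$, the intervals extended by $g$ coordinates are disjoint and do not wrap around.

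Given numbers $u_1,\dots,u_k$ bounded in absolute value by $c$, their average over the $M$ intervals has mean $k^{-1}\sum_tu_t$ and variance at most $c^2/M$. We now discard four further exceptional events from $A\cap E$.

(i) On $A$ we have $k^{-1}\sum_t\iota_t\ge r$, by (4). Apply Chebyshev's inequality to the $\iota_t^K$, and Markov's inequality with (6) to the remainders. Outside an event of probability $K^2/(M\eta^2)+\epsilon/4$,

$$\iota(W)\ge L(r-2\eta).$$

(ii) Apply Chebyshev's inequality to the squared coordinate errors of $\mathbf y_I$. Outside an event of probability $1/(M\eta^2)$,

$$\|\mathbf X-\mathbf y_I\|_W^2\ge L(D(r)+\epsilon-\eta).$$

(iii) Given the intervals, the $M$ source blocks are within $M\beta(g)$ of independent. Outside an event of probability $1/(M\eta^2)+M\beta(g)$, some $\mathbf w\in\mathcal B^M$ has

$$\|\mathbf X_W-\mathbf w\|^2\le L(D(r)+\epsilon/2+\eta).$$

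(iv) Let $\nu=\lceil2^{L(r-3\eta)}\rceil$, and let $O$ be as in Lemma 2. Let $\mathcal L$ consist of the $\nu$ indices with the smallest values of $\|\mathbf X-\mathbf y_j\|_O^2$, or of all indices if $N<\nu$. By (i) and Lemma 2, outside an event of probability $2\cdot2^{-\eta L}+2M\beta(g)$ we have $I\notin\mathcal L$.

On what remains of $A\cap E$, the list $\mathcal L$ has $\nu$ members, each fitting $\mathbf X_O$ at least as well as $\mathbf y_I$. Take $b\ge g/\eta$ and $L\ge8/\epsilon$. The gaps contribute at most $Mg\le\eta L$ to any squared distance. Hence, for every $j\in\mathcal L$,

$$\begin{aligned}\|\mathbf X-\mathbf y_j^{W,\mathbf w}\|^2&\le\|\mathbf X-\mathbf y_I\|_O^2+\eta L+L(D(r)+\epsilon/2+\eta)\\&\le d(\mathbf X,\mathcal C)-L(\epsilon/2-3\eta)\ \le\ d(\mathbf X,\mathcal C)-2 .\end{aligned}$$

Thus $U_{W,\mathbf w}(\mathbf X)\ge\nu$ for some $\mathbf w\in\mathcal B^M$. Set $\ell=\max(\ell_0,L)$. By (2), this has probability at most

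$$2^{L(r-4\eta)}\Big(\frac{L+1}\nu+\zeta\Big)\le(L+1)2^{-\eta L}+2^{Lr}\zeta .$$

Adding (5) and the exceptional probabilities, we obtain

$$P(A)\le\frac\epsilon2+\frac{K^2+2}{M\eta^2}+3M\beta(g)+(L+3)2^{-\eta L}+2^{Lr}\zeta+O(1/k).$$

Choose $M$, $g$, $b$, $\zeta$ and $k_0$, in this order, so that each of the last five terms is at most $\epsilon/10$. ∎

### 4.4 Proof of Theorem 1

We prove (a) assuming only (2), and (b) assuming only (2) and (3), for a suitable $\ell$ and a small $\zeta>0$. By Lemma 1 this suffices. Assume $\epsilon<1$, and fix $r\in(0,R)$ with $D(r)\le D(R)+\epsilon/4$.

*(a)* First we show that

$$\sup_{\mathcal C}\frac1k\,\mathbb E\,|d(\mathbf X,\mathcal C)-\Delta(\mathcal C)|\to0. \tag{7}$$

Cut $\mathbf X$ into blocks of length $b$ separated by gaps of length $g$. Form $\mathbf X^*$ from Berbee's independent blocks, with zeros elsewhere. Changing one coordinate changes $d(\cdot,\mathcal C)$ by at most $1$, so

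$$\mathbb E|d(\mathbf X,\mathcal C)-d(\mathbf X^*,\mathcal C)|\le k\big(\beta(g)+g/b\big)+b+g.$$

The Efron–Stein inequality gives $\operatorname{Var}d(\mathbf X^*,\mathcal C)\le kb$. Let $k$, then $b$, then $g$ tend to infinity to get (7).

Now put $q=P\{p_I\le2^{-kr}\}$. Fewer than $2^{kr}$ cells have probability above $2^{-kr}$. Hence

$$kR\le H(\mathcal C)\le1+kr+qkR_1,$$

and so $q\ge q_0=(R-r)/(2R_1)$ for large $k$.

Apply Proposition 1 with $\min(\epsilon/4,q_0/2)$ in place of $\epsilon$. With probability at least $q_0/2$ we have $d(\mathbf X,\mathcal C)\le k(D(R)+\epsilon/2)$. By (7), this forces $\Delta(\mathcal C)\le k(D(R)+\epsilon)$ for large $k$.

*(b)* Let $S=\{j:p_j>2^{-kr}\}$, so that $|S|\le2^{kr}$. If $I\in S$, then

$$d(\mathbf X,\mathcal C)-d(\mathbf X,S^t)\ge(Z_t-y_{I,t})^2-k^{-2}.$$

Averaging (3) over $t$ gives

$$\frac1k\mathbb E\big[d(\mathbf X,\mathcal C);I\in S\big]\le\frac{k(k+1)2^{kr}}N+\zeta+k^{-2}\le\frac\epsilon4$$

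for small $\zeta$ and large $k$. Proposition 1, with $\epsilon/4$ in place of $\epsilon$, gives

$$\frac1k\mathbb E\big[d(\mathbf X,\mathcal C);I\notin S\big]\le D(r)+\frac\epsilon2 .$$

Adding the two bounds completes the proof. ∎

### 4.5 Proof of Theorem 2

By Section 4.4, it is enough to show that, for each $\zeta>0$, stability on the training sequence eventually implies the corresponding inequality (2) or (3) under the true law. We use blocking, as in [16] and [18].

Let $\mathcal F_k$ consist of the following $[0,1]$-valued functions of $\mathbf x$, over all codebooks of size $N$:

- the functions $(d(\mathbf x,\mathcal C)-d(\mathbf x,S^t))_+$;
- the functions $\min\{1,(\gamma_\nu(\mathbf x)-1)_+\}$, where $\nu\le N$ and $\gamma_\nu(\mathbf x)$ is the $\nu$-th largest of the $N$ numbers $d(\mathbf x,\mathcal C)-\|\mathbf x-\mathbf y_j^{W,\mathbf w}\|^2$.

A function of the second kind lies between $\mathbf 1\{\gamma_\nu\ge2\}$ and $\mathbf 1\{\gamma_\nu\ge1\}$. By Lemma 1, applied to the empirical law, it therefore suffices to prove

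$$\sup_{f\in\mathcal F_k}\Big|\frac1m\sum_{i\le m}f(\mathbf X_i)-\mathbb Ef(\mathbf X)\Big|\to0\quad a.s. \tag{8}$$

Rounding the codewords to a grid of mesh $k^{-2}$ changes each $f$ by at most $4/k$. For large $k$, the number of rounded functions is at most

$$(k^2+1)^{kN}\big(k2^N+N(k+1)^k\big)\le2^{k^2N}.$$

Fix $k$. As $n$ ranges over the integers with $k_n=k$, the number $m$ ranges over an interval $[m^-,m^+]$. The ratio $m^+/m^-$ is bounded, and $m^-\ge N2^{\delta kR}/(2k)$ for large $k$.

Apply Berbee's coupling separately to the odd and the even blocks. This gives copies $\mathbf X_i^*$, i.i.d. within each parity class, with $P\{\mathbf X_i\ne\mathbf X_i^*\}\le\beta(k)$. The probability that more than $\zeta m^-$ of the first $m^+$ blocks differ from their copies is $O(\beta(k)/\zeta)$.

By Hoeffding's inequality, the probability that the average of some rounded $f$ over the copies deviates from its mean by more than $\zeta$, for some $m\ge m^-$, is at most

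$$4\cdot2^{k^2N}\sum_{m\ge m^-}e^{-2\zeta^2m/3}.$$

Both bounds are summable in $k$. By the Borel–Cantelli lemma, the supremum in (8) is eventually at most $2\zeta+8/k$. Since $\zeta$ is arbitrary, (8) follows. ∎

### 4.6 Proof of Theorem 3

*(a)* Let $a=1/(10(\ell+1))$ and $Z_i=(1-a)U_i+aV_i$, where all the $U_i$ and $V_i$ are independent fair bits. Take $\mathcal C=\{a/2,1-a/2\}^k$. The cells are equiprobable, and $d(\mathbf X,\mathcal C)=ka^2/4$.

Suppose that an edit or a split introduces a point $\mathbf y'$ that improves on some source vector $\mathbf x$. Each unedited coordinate contributes at least $a^2/4$, so $|x_t-y_t'|\le a\sqrt{\ell+1}/2$ for all $t$. Hence $\mathbf y'$ helps on one cell only, and by at most $\ell a^2/4$.

If this is the cell of the replaced codeword, then $\mathbf y'$ is nearest throughout that cell, and it cannot beat the centroid. Otherwise the vacated cell loses at least $1/2$. So no move lowers $\Delta$.

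Now describe $U$ with error probability $e$, at rate $1-h(e)$, and describe $V$ exactly on a fraction $h(e)$ of the symbols. This gives

$$D(1)\le e+a^2(1-h(e))/4,$$

which is less than $a^2/4$ for small $e$.

*(b)* Pass any binary source through a binary symmetric channel with crossover probability $1/7$, and use the reproduction values $1/7$ and $6/7$. The distortion is $6/49$, and the rate is at most $1-h(1/7)<0.41$. So $D(0.41)\le6/49$.

*The codes.* We construct sets $B_i\subset\{0,1\}^{K_i}$, closed under complementation, with $\log|B_i|>0.9K_i$ and the following separation property.

(S) For $c,c',c''\in B_i$ and $0\le s<K_i$, the subword of $c'c''$ of length $K_i$ at offset $s$ differs from $c$ in at least $\delta_iK_i$ places, unless $s=0$ and $c=c'$.

Start with $B_0=\{0,1\}$ and $K_0=\delta_0=1$. The words of $B_{i+1}$ will be strings of $T$ letters from $B_i$, so that $K_{i+1}=TK_i$.

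Mark each of the $T$ positions independently with a small probability $\theta$, and give it a uniform random letter. Fix a nonzero cyclic shift, and a choice of which of the three words in (S) are complemented. The number of marked positions that face a marked position carrying a different letter has mean at least $\theta^2T/2$.

By the bounded differences inequality and the law of large numbers, for large $T$ we can fix the marked positions and their letters so that:

- all these numbers are at least $\theta^2T/4$;
- at most $2\theta T$ positions are marked;
- in at least half of the ways of filling the unmarked positions, every triple of consecutive letters has frequency $(1\pm1/(4K_i))|B_i|^{-3}$.

From these fillings select greedily a family whose members pairwise differ in at least $\theta T$ letters, and add the complements. The resulting set $B_{i+1}$ has

$$|B_{i+1}|\ge|B_i|^{(1-3\theta)T}2^{-h(\theta)T},$$

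so its rate exceeds $0.9$ if $\theta$ is small.

Property (S) holds with $\delta_{i+1}=\delta_i\theta^2/4$. For offsets divisible by $K_i$, this follows from the marks and the greedy selection. For other offsets it follows from (S) at level $i$.

Since $\delta_{i+1}$ does not depend on $T$, we may take $T$ so large that $\delta_{i+1}K_{i+1}\ge4\ell_{2K_{i+1}}$. We also take $T$ so large that every concatenation of words of $B_{i+1}$ has triple frequencies $(1\pm1/(2K_i))|B_i|^{-3}$.

*The source.* Consider the two-sided sequences that are, for every $i$, a shifted concatenation of words of $B_i$. They form a nonempty, compact, shift-invariant set. Let $P$ be an ergodic invariant measure on it. By (S), the parsing at each level is unique.

*The codebooks.* Fix a large $i$, and put $K=K_i$ and $k=2K$. For $1\le s\le K$ and $c\in B_i$, let $\mathbf y_{s,c}$ carry $c$ from position $s$ on, and the value $1/2$ in its other $K$ coordinates. Thus $N=K|B_i|\le2^k$.

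Exactly one word of the parsing starts in $\{1,\dots,K\}$. The corresponding codeword is at squared distance $K/4$ from $\mathbf X$. By (S), every other codeword is at squared distance at least $K/4+4\ell_k$. Hence $\Delta(\mathcal C)=k/8$.

By the ergodic theorem and the triple frequencies, every cell has probability $(1\pm1/k)/N$. So $H(\mathcal C)\ge\log N-1\ge0.41k$. Since $B_i$ is closed under complementation, the triple frequencies also give

$$\big|\mathbb E[Z_t-\tfrac12;\ I=(s,c)]\big|\le\frac1{2kN}$$

at each coordinate $t$ where $\mathbf y_{s,c}$ equals $1/2$.

An $\ell_k$-edit leaves the cells unchanged. It gains nothing on the coordinates that carry $c$, and at most $1/(2kN)$ on each of the others. Its total gain is therefore below $1/N$. A split that moves one codeword next to a different one loses at least $3$ on the vacated cell, and gains at most $1$ on one other cell. So it does not lower $\Delta$. ∎

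## 5 Conclusions

For bounded, rapidly mixing sources, approaching the distortion–rate function does not require the global minimum of the training distortion. Any codebook that resists short edits and splits will do. The stability assumption enters only through the counting inequalities (2) and (3). The memory of the source enters mainly through Lemma 2, which fails for sources that are themselves error correcting codes.

Several questions remain. The proof takes $\ell$ to be a large multiple of a block length at which the source coding theorem is accurate, and we do not know the best dependence of $\ell$ on $\epsilon$. We have also not obtained a rate of convergence in Corollary 1, and we have not treated unbounded sources.

In the proof of Theorem 1, the summability in (1) is used only in Step 2 of Proposition 1. If the source takes $J<\infty$ values, then $P\{\iota_t\ge a\}\le J2^{-a}$ directly, so Theorem 1 holds whenever $\beta(g)\to0$. The weakest sufficient mixing rate for real valued sources is open.
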